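# General KKM Theorem by Bisection and Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the general KKM theorem of Ansari, Lin, and Yao: the values of a transfer closed-valued mapping have a common point if their closures form a generalized KKM mapping and one of these closures is compact. The proof rests on a three-term counting identity, which expresses the bisection of an edge through changes of labels. It assumes no form of the KKM theorem, the Sperner lemma, or the Brouwer theorem. It also needs no properties of triangulations, no adjacency analysis, and no induction on dimension.

**Key Words.** Generalized KKM mappings, transfer closed-valued mappings, labelings, edge bisection, minimax inequalities.

## 1. Introduction

Let $C_1,\ldots,C_n$ be closed subsets of a simplex with vertices $y_1,\ldots,y_n$, and suppose that every face $\operatorname{co}\{y_i:i\in I\}$ is covered by the sets $C_i$, $i\in I$. Knaster, Kuratowski, and Mazurkiewicz (Ref. 1) showed that these sets have a common point. Fan (Ref. 2) carried this result over to topological vector spaces. Chang and Zhang (Ref. 3) weakened the covering condition, Tian (Ref. 4) weakened the closedness condition, and Ansari, Lin, and Yao (Ref. 5, Theorem 2.1) combined the two extensions.

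The proof in Ref. 5 takes a few lines because it quotes the finite intersection property from Ref. 3, which rests in turn on the classical theorem. Quoting the Brouwer theorem instead only moves the difficulty. Complete proofs obtain the finite-dimensional core from adjacent simplices of a triangulation (Refs. 6–9), from adjacent primitive or dominant sets (Refs. 10–12), or from volumes and integrals (Refs. 13–16).

Our aim is to prove the theorem of Ref. 5, including its finite-dimensional core, without these tools. We start from the fact that a self-map of a nonempty finite set maps an odd number of nonempty subsets onto themselves. One identity, Eq. (2) below, carries this parity down to arbitrarily small scales. The whole proof is in Section 2. In Section 3, we recover the minimax inequality of Ref. 5.

Several ingredients are known. The statement of our Lemma 2.1 is a form of the generalized Sperner lemma, in which the labels obey no boundary condition; see Freund (Ref. 17) and Ivanov (Ref. 18, Theorem 1.9). Arguments with labelings of this kind go back to Scarf (Ref. 10) and appear also in Refs. 11–12. Checking an invariant one elementary subdivision at a time is classical; see Ref. 7, Appendix 2. Longest-edge bisection, with its factor $\sqrt3/2$, is found in Kearfott (Ref. 19). Our contribution is the proof of the lemma by the relabeling identity (2), which we have not found in the literature.

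## 2. General KKM Theorem

We write $[n]=\{1,\ldots,n\}$. The cardinality, convex hull, and closure of a set $A$ are denoted by $|A|$, $\operatorname{co}A$, and $\overline A$. In the next two definitions, $X$ is a nonempty subset of a topological vector space $E$.

**Definition 2.1.** See Ref. 3. We call $F:X\to2^E$ a generalized KKM mapping if, to every finite set $\{x_1,\ldots,x_n\}\subset X$, there correspond points $y_1,\ldots,y_n\in E$ with

$$\operatorname{co}\{y_i:i\in I\}\subset\bigcup_{i\in I}F(x_i),\qquad\text{for all nonempty } I\subset[n].\tag{1}$$

**Definition 2.2.** See Ref. 4. We call $F:X\to2^E$ transfer closed-valued if every point of $E$ that lies outside some $F(x)$ also lies outside some $\overline{F(x')}$.

The following lemma is the only auxiliary result that we need.

**Lemma 2.1.** Let $y_1,\ldots,y_n$, $n\ge1$, be points of a Euclidean space, not necessarily distinct. Put $P_I=\operatorname{co}\{y_i:i\in I\}$ and $P=P_{[n]}$. For every $\varepsilon>0$ and every map $\lambda:P\to[n]$, there exist a nonempty $I\subset[n]$ and a finite $S\subset P_I$ such that

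$$\lambda(S)=I\qquad\text{and}\qquad\operatorname{diam}S<\varepsilon.$$

**Proof.** A *labeling* is any map $\lambda:P\to[n]$. A *cell* is a pair $(I,S)$ with $I\subset[n]$, $S\subset P_I$, and $1\le|S|\le|I|$. For a finite list $L$ of cells, with repetitions allowed, let $c(L,\lambda)$ be the number of its entries that satisfy $\lambda(S)=I$. Call $L$ *odd* if $c(L,\lambda)$ is odd for *every* labeling $\lambda$. It suffices to find an odd list in which all the sets $S$ have diameter less than $\varepsilon$.

*Step 1. An odd list exists.* List the cells $(I,\{y_i:i\in I\})$, one for each nonempty $I\subset[n]$. Given $\lambda$, define $g:[n]\to[n]$ by $g(i)=\lambda(y_i)$. The cell indexed by $I$ is counted exactly when $g(I)=I$, that is, when $I$ is a union of cycles of $g$. The map $g$ has $k\ge1$ cycles, and they are disjoint. So, the count is $2^k-1$, which is odd.

*Step 2. Bisection keeps a list odd.* Let $u,v\in P$ be distinct, and let $m=(u+v)/2$. To *bisect* $\{u,v\}$ in $L$ is to replace each entry $(I,S)$ having $u,v\in S$ by the two entries $(I,S_u)$ and $(I,S_v)$, where

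$$S_u=(S\setminus\{u\})\cup\{m\},\qquad S_v=(S\setminus\{v\})\cup\{m\}.$$

These are cells, since $P_I$ is convex. Let $L'$ be the resulting list.

Given $\lambda$, form the labelings $\lambda_u,\lambda_v,\lambda_{uv}$ by resetting the value of $\lambda$ to $\lambda(m)$ at $u$, at $v$, and at both points, respectively. Then,

$$c(L',\lambda)=c(L,\lambda_u)+c(L,\lambda_v)-c(L,\lambda_{uv}).\tag{2}$$

Indeed, each entry $(I,S)$ of $L$ contributes equally to the two sides:

(a) If $u\notin S$, the entry is unchanged, and on $S$ we have $\lambda_u=\lambda$ and $\lambda_v=\lambda_{uv}$. The case $v\notin S$ is symmetric.

(b) If $u,v\in S$, then $\lambda(S_u)=\lambda_u(S)$ and $\lambda(S_v)=\lambda_v(S)$. The entry contributes nothing to the last term, because $\lambda_{uv}(u)=\lambda_{uv}(v)$ gives $|\lambda_{uv}(S)|<|S|\le|I|$.

If $L$ is odd, all three terms on the right of (2) are odd. Hence, $L'$ is odd.

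*Step 3. Bisection makes the cells small.* An *edge* of a list is a two-point subset of one of its sets $S$. Suppose that all edges have length at most $d$, and call an edge *long* if its length exceeds $(\sqrt3/2)d$. If there is a long edge, bisect an edge $\{u,v\}$ of maximal length. This edge disappears. Every new edge has the form $\{m,w\}$, where $u,v,w$ belonged to a common set $S$. By the parallelogram law and maximality,

$$\|w-m\|^2=\tfrac12\|w-u\|^2+\tfrac12\|w-v\|^2-\tfrac14\|u-v\|^2\le\tfrac34\|u-v\|^2\le\tfrac34d^2.$$

Thus, no new edge is long, and the number of long edges drops. After finitely many bisections, all edges have length at most $(\sqrt3/2)d$. Start from the list of Step 1 and repeat this reduction until the bound is below $\varepsilon$. By Step 2, the final list is odd. $\square$

We can now prove the theorem of Ansari, Lin, and Yao.

**Theorem 2.1.** See Ref. 5, Theorem 2.1. Suppose that $E$ is a Hausdorff topological vector space, that $X\subset E$ is nonempty and convex, and that $F:X\to2^E$ has the following properties:

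(i) $F$ is transfer closed-valued.

(ii) $\overline{F(x_0)}$ is compact for some $x_0\in X$.

(iii) $x\mapsto\overline{F(x)}$ is a generalized KKM mapping.

Then, $\bigcap_{x\in X}F(x)\neq\emptyset$.

**Proof.** Suppose that the intersection is empty. By (i), the open sets $E\setminus\overline{F(x)}$ cover $E$. By (ii), finitely many of them cover $\overline{F(x_0)}$. Adjoining $x_0$ to their indices, we obtain a finite set $\{x_1,\ldots,x_n\}\subset X$ with

$$\bigcap_{i=1}^n\overline{F(x_i)}=\emptyset.\tag{3}$$

Take the points $y_1,\ldots,y_n$ provided by (iii), give their real linear span a Euclidean norm, and define $P_I$ and $P$ as in Lemma 2.1. The inclusion of this Euclidean space in $E$ is continuous, because the vector operations of $E$ are continuous. Hence, each set $C_i=P\cap\overline{F(x_i)}$ is closed in the norm topology. It contains $y_i$, by (iii).

By (3), the continuous function $p\mapsto\max_i\operatorname{dist}(p,C_i)$ is positive on the compact set $P$. Let $\varepsilon>0$ be its minimum. For each $p\in P$, choose $\lambda(p)\in[n]$ with

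$$\operatorname{dist}(p,C_{\lambda(p)})\ge\varepsilon.$$

Take $I$ and $S$ from Lemma 2.1, and pick $p\in S$. Since $p\in P_I$, condition (iii) gives $p\in C_i$ for some $i\in I$. Since $\lambda(S)=I$, some $q\in S$ has $\lambda(q)=i$. Therefore,

$$\varepsilon\le\operatorname{dist}(q,C_i)\le\|q-p\|<\varepsilon,$$

which is a contradiction. $\square$

**Remark 2.1.** The proof uses neither the convexity of $X$ nor the Hausdorff property of $E$. After (3), the only topological property of the values that it needs is closedness in finite-dimensional subspaces. So, it also proves the implication that Ref. 5 quotes from Ref. 3: a generalized KKM mapping with finitely closed values has the finite intersection property.

**Remark 2.2.** The saving over earlier complete proofs is as follows.

(a) The Sperner argument needs fine triangulations, together with the fact that a simplex of codimension one lies in exactly one or two full simplices, according to its position. A double count and an induction on dimension follow. For the cubical grid, these steps are Lemmas 2 and 4–8 of Ref. 9. The version with chains (Ref. 7) needs a boundary operator, its compatibility with both subdivision and labeling, and again an induction on dimension.

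(b) The proof of Petri and Voorneveld (Ref. 11) and Ivanov's version of it (Ref. 12) are the closest to ours, since they also avoid triangulations and allow arbitrary labels. They must determine all the neighbors of each candidate set (Ref. 11, Lemmas 3.1–3.3; Ref. 12, Lemmas 5–7 and two sublemmas). They then follow a path or count incidences, and they estimate diameters separately.

(c) The volume proof (Ref. 13) still needs a triangulation. The analytic proofs (Refs. 14–16) need smooth approximation and integrals of Jacobians, followed by a passage from fixed points to coverings.

In our proof, the whole combinatorial argument is the count $2^k-1$ and the two cases that verify (2). Cells may be degenerate, overlap, or repeat, and we never have to show that they cover $P$ or say which of them are neighbors. This is possible because oddness is required for all labelings at once. The same induction would not close within the class of Sperner labelings, since $\lambda_u$ can violate the boundary condition when $\lambda$ satisfies it.

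## 3. General Minimax Inequality

For completeness, we derive the principal application of Theorem 2.1. The deduction is that of Ref. 5. Conditions (i) and (ii) below spell out $\gamma$-transfer lower semicontinuity and $\gamma$-generalized quasiconcavity.

**Theorem 3.1.** See Ref. 5, Theorem 3.1. Suppose that $E$ is a Hausdorff topological vector space, that $X\subset E$ is nonempty, closed, and convex, and that $\gamma\in\mathbb R$ and $\phi,\psi:X\times X\to\mathbb R$ have the following properties:

(i) Whenever $\phi(x,y)>\gamma$, there is $y'\in X$ such that $\phi(\cdot,y')>\gamma$ on a neighborhood of $x$ in $X$.

(ii) For every finite set $\{y_1,\ldots,y_n\}\subset X$, there are $x_1,\ldots,x_n\in X$ such that $\min_{i\in I}\psi(x,y_i)\le\gamma$ whenever $\emptyset\ne I\subset[n]$ and $x\in\operatorname{co}\{x_i:i\in I\}$.

(iii) $\phi\le\psi$ on $X\times X$.

(iv) For some $y_0\in X$, the set $\{x\in X:\phi(x,y_0)\le\gamma\}$ lies in a compact subset of $X$.

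Then, some $\bar x\in X$ satisfies $\phi(\bar x,y)\le\gamma$ for all $y\in X$.

**Proof.** Put $G(y)=\{x\in X:\phi(x,y)\le\gamma\}$. A point of $E\setminus X$ lies outside every $\overline{G(y)}$, since $X$ is closed. A point of $X\setminus G(y)$ lies outside some $\overline{G(y')}$, by (i). Thus, $G:X\to2^E$ is transfer closed-valued. By (ii) and (iii), $G$ is a generalized KKM mapping, and hence so is $y\mapsto\overline{G(y)}$. By (iv), $\overline{G(y_0)}$ is compact. Theorem 2.1 now gives a point $\bar x\in\bigcap_{y\in X}G(y)$. $\square$

Applications to saddle points and variational inequalities can be found in Ref. 5, Sections 3–5.

## References

1. Knaster, B., Kuratowski, C., and Mazurkiewicz, S., *Ein Beweis des Fixpunktsatzes für n-dimensionale Simplexe*, Fundamenta Mathematicae, Vol. 14, pp. 132–137, 1929.
2. Fan, K., *A Generalization of Tychonoff's Fixed-Point Theorem*, Mathematische Annalen, Vol. 142, pp. 305–310, 1961.
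3. Chang, S. S., and Zhang, Y., *Generalized KKM Theorem and Variational Inequalities*, Journal of Mathematical Analysis and Applications, Vol. 159, pp. 208–223, 1991.
4. Tian, G. Q., *Generalizations of the FKKM Theorem and the Ky Fan Minimax Inequality, with Applications to Maximal Elements, Price Equilibrium, and Complementarity*, Journal of Mathematical Analysis and Applications, Vol. 170, pp. 457–471, 1992.
5. Ansari, Q. H., Lin, Y. C., and Yao, J. C., *General KKM Theorem with Applications to Minimax and Variational Inequalities*, Journal of Optimization Theory and Applications, Vol. 104, pp. 41–57, 2000.
6. Sperner, E., *Neuer Beweis für die Invarianz der Dimensionszahl und des Gebietes*, Abhandlungen aus dem Mathematischen Seminar der Universität Hamburg, Vol. 6, pp. 265–272, 1928.
7. Ivanov, N. V., *The Lemmas of Alexander and Sperner*, arXiv:1909.00940, 2019.
8. Kuhn, H. W., *Some Combinatorial Lemmas in Topology*, IBM Journal of Research and Development, Vol. 4, pp. 518–524, 1960.
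9. Takeuchi, Y., and Suzuki, T., *An Easily Verifiable Proof of the Brouwer Fixed Point Theorem*, arXiv:1109.4604, 2011.
10. Scarf, H., *The Approximation of Fixed Points of a Continuous Mapping*, SIAM Journal on Applied Mathematics, Vol. 15, pp. 1328–1343, 1967.
11. Petri, H., and Voorneveld, M., *No Bullying! A Playful Proof of Brouwer's Fixed-Point Theorem*, Journal of Mathematical Economics, Vol. 78, pp. 1–5, 2018.
12. Ivanov, N. V., *Beyond Sperner's Lemma*, arXiv:1902.00827, 2019.
13. McLennan, A., and Tourky, R., *Using Volume to Prove Sperner's Lemma*, Economic Theory, Vol. 35, pp. 593–597, 2008.
14. Milnor, J., *Analytic Proofs of the "Hairy Ball Theorem" and the Brouwer Fixed Point Theorem*, American Mathematical Monthly, Vol. 85, pp. 521–524, 1978.
15. Rogers, C. A., *A Less Strange Version of Milnor's Proof of Brouwer's Fixed-Point Theorem*, American Mathematical Monthly, Vol. 87, pp. 525–527, 1980.
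16. Lax, P. D., *Change of Variables in Multiple Integrals*, American Mathematical Monthly, Vol. 106, pp. 497–501, 1999.
17. Freund, R. M., *Variable Dimension Complexes, Part II: A Unified Approach to Some Combinatorial Lemmas in Topology*, Mathematics of Operations Research, Vol. 9, pp. 498–509, 1984.
18. Ivanov, N. V., *Scarf's Theorems, Simplices, and Oriented Matroids*, arXiv:2207.10832, 2022.
19. Kearfott, B., *A Proof of Convergence and an Error Bound for the Method of Bisection in $\mathbf R^n$*, Mathematics of Computation, Vol. 32, pp. 1147–1153, 1978.
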